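# How Much Can Unequal Covariances Hurt?: A Study of Worst-Case Error Ratios in Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

When two classes have different covariance matrices, a linear classifier trained with a convex loss need not converge to the best linear rule. This paper studies the worst-case ratio of the two error rates. For two equally likely normal classes, in any dimension, we show that the limiting error of the linear support vector machine (SVM) is at most twice the smallest linear classification error. In dimension two or more, no method that depends continuously on the distribution can guarantee a smaller factor. Among nonnegative, calibrated convex margin losses of at most exponential growth, only the hinge loss, up to rescaling and an additive constant, attains the factor 2. In the same setting linear discriminant analysis (LDA) and boosting have unbounded ratios. If the best linear error is $\varepsilon$, their worst-case errors are $\varepsilon^{1/4+o(1)}$ and $\varepsilon^{9/16+o(1)}$. The exact worst-case ratio of the SVM becomes $1+e$ for normal classes with arbitrary proportions, and $2e-1$ for arbitrary log-concave classes.

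**Key words:** Approximation Error; Boosting; Hinge Loss; LDA; Log-concavity; Model Misspecification; SVM

## 1 Introduction

Linear classifiers are routinely applied to data whose optimal boundary is not linear. The natural benchmark is then the best linear rule. Standard methods need not reach it even with unlimited data, because none of them minimizes the error rate itself.

Lee and Wang (2015) call this gap the *method-specific approximation error*. Their main analysis shows that the SVM is less efficient than LDA and logistic regression for normal classes with a common covariance. They also report a numerical example with proportional covariances, in which the SVM has the smallest gap and the gap for boosting grows fastest. This suggests a question. Over all pairs of normal distributions, how far from the best linear rule can each method end up, and which loss offers the most protection?

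We answer this for equally likely classes by comparing worst-case ratios of error rates. The SVM has ratio exactly 2 (Theorem 1), while LDA and boosting have no finite ratio (Theorem 2). In dimension at least two, no continuous method has a ratio below 2 (Theorem 3). Under mild conditions, every convex margin loss other than the hinge has a ratio strictly above 2 (Theorem 4). We also find the exact ratio of the SVM for log-concave classes and for unbalanced normal classes (Theorems 5 and 6).

Earlier guarantees for convex losses concern other settings. Without distributional assumptions, Ben-David et al. (2012) take the margin error as the benchmark and show that the hinge loss is optimal among convex losses up to a factor of two. Their guarantee deteriorates as the margin shrinks. Another line of work restricts the marginal distribution of the attributes and allows arbitrary labels. There, convex surrogates have unbounded ratios even for a normal marginal (Diakonikolas et al. 2020); see Ji et al. (2022) for logistic regression. Bounded ratios for log-concave marginals are obtained with specially designed algorithms (Awasthi et al. 2017; Zheng 2026). Our assumption is on each class separately, and neither type of assumption implies the other. Under ours the ordinary SVM suffices, and its constant can be computed.

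The proofs build on known geometry. The balance condition below is a population form of the reduced convex hull description of the SVM (Bennett and Bredensteiner 2000). It is related to the formulations of Takeda et al. (2012) and Norton et al. (2017), and it was solved for a common covariance by Koo et al. (2008) and Lee and Wang (2015). We also use the ellipsoid geometry of Anderson and Bahadur (1962) and Lanckriet et al. (2002), and an argument of Huang et al. (2019) for floating bodies. To our knowledge, the error ratios and the two optimality theorems are new.

Section 2 sets up the comparison, and Section 3 bounds the errors of the limiting rules. Section 4 proves the optimality of the hinge loss. Section 5 removes the assumptions of balance and normality, and Section 6 concludes. Longer calculations are in the Appendix.

## 2 Background and Framework for Comparison

### 2.1 Distributional Settings

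Let $Y=\pm1$ with probabilities $\pi_\pm>0$, and let $X\in\mathbb R^p$ have distribution $P_y$ given $Y=y$. We consider three nested settings, each allowing every dimension $p$.

* $\mathcal L$: both $P_+$ and $P_-$ have log-concave densities.
* $\mathcal N$: $P_y=N_p(\mu_y,\Sigma_y)$ with arbitrary positive definite $\Sigma_+$ and $\Sigma_-$.
* $\mathcal B$: the balanced case of $\mathcal N$, with $\pi_+=\pi_-=1/2$.

Throughout, $Z$ is a standard normal variable with density $\phi$ and distribution function $\Phi$.

### 2.2 Classification Methods

Let $\mathcal F$ be the set of functions $f(x)=\beta_0+\beta'x$. A *loss* is a convex function $\rho:\mathbb R\to[0,\infty)$ such that

C1. $\rho$ is differentiable at 0 and $\rho'(0)<0$;

C2. $\rho(s)\le Ce^{C|s|}$ for some constant $C$.

Condition C1 is classification calibration for convex losses (Bartlett et al. 2006). The main examples are $(1-s)_+$ for the SVM, $(1-s)_+^2$ for the smooth SVM, $\log(1+e^{-s})$ for logistic regression, and $e^{-s}$ for boosting with linear learners.

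A *limiting rule* is a minimizer over $\mathcal F$ of $L(f)=E\rho(Yf(X))$. When it is unique, sample minimizers with a vanishing ridge penalty converge to it by convexity (Hjort and Pollard 1993). The limiting rule of LDA uses the true means and the pooled covariance.

### 2.3 Error Rates and Worst-Case Ratio

Put $R(f)=P(Y\ne\operatorname{sgn}f(X))$, with $\operatorname{sgn}0=1$, and let $R_{\mathcal F}=\inf_{f\in\mathcal F}R(f)$. The *worst-case ratio* $\Gamma(\rho,\mathcal P)$ is the smallest constant such that

$$R(f)\le\Gamma(\rho,\mathcal P)\,R_{\mathcal F}$$

for every distribution in the setting $\mathcal P$ and every limiting rule $f$. It is infinite if no such constant exists. Our lower bounds all use examples with a unique limiting rule, so they do not depend on how ties are broken.

## 3 Error Rates of Limiting Rules

In the normal setting a limiting rule always exists. Indeed, $L(f)\ge|\rho'(0)|\,E(-Yf(X))_+$, and the right side is homogeneous in $f$ and positive for $f\neq0$. Hence $L$ is coercive.

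Subdifferentiation can be interchanged with expectation (Rockafellar and Wets 1982). Therefore $f$ is a limiting rule if and only if there are weights $w(x,y)\in-\partial\rho(yf(x))$ satisfying the *balance condition*

$$E[Yw]=0,\qquad E[YwX]=0.\tag{1}$$

The same holds in $\mathcal L$ for losses of polynomial growth. If $f$ is nonconstant, then $w=-\rho'(Yf(X))$ almost surely. Condition (1) says that the two weighted classes have a common mass $\alpha$ and, when $\alpha>0$, a common centroid $z$:

$$\alpha=E[w;Y=y],\qquad \alpha z=E[wX;Y=y],\qquad y=\pm1.\tag{2}$$

**Lemma 1.** *In the setting $\mathcal N$, a nonconstant limiting rule is the only limiting rule.*

*Proof.* Since $\rho\ge0$ and $\rho'(0)<0$, there is $s_0>0$ such that $\rho$ is not affine in any neighborhood of $s_0$. Let $f$ and $g$ be minimizers, with $f$ nonconstant. Then $(f+g)/2$ is also a minimizer. As the densities are positive, $\rho$ must be affine between $yf(x)$ and $yg(x)$ for all $x$ and $y$.

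If $yf(x)=s_0\ne yg(x)$, a small change in $x$ puts $s_0$ strictly between these two values, which is impossible. Thus $g=f$ on both hyperplanes $\{f=\pm s_0\}$, and hence everywhere. ∎

The next lemma bounds the errors of all linear rules by means of a single point.

**Lemma 2.** *In the setting $\mathcal N$, let $z\in\mathbb R^p$ and $k_y=\{(z-\mu_y)'\Sigma_y^{-1}(z-\mu_y)\}^{1/2}$. If $g\in\mathcal F$ is nonconstant and $yg(z)\le0$, then $P_y(yg(X)<0)\ge\Phi(-k_y)$. Consequently,*

$$R_{\mathcal F}\ge\min_y\pi_y\Phi(-k_y).$$

*Proof.* Let $\sigma$ be the standard deviation of $g(X)$ under $P_y$. The Cauchy–Schwarz inequality gives $yg(\mu_y)\le y\{g(\mu_y)-g(z)\}\le k_y\sigma$, which proves the first claim. Every $g$ has $yg(z)\le0$ for some $y$, and a constant rule misclassifies a whole class. This proves the second. ∎

### 3.1 Support Vector Machine

For the hinge loss, $0\le w\le1$, with $w=1$ where $Yf<1$ and $w=0$ where $Yf>1$. For a nonconstant rule, $z$ is thus the common centroid of the two sets of support vectors. Define

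$$\kappa(a)=\frac{\phi(a)}{\Phi(a)},\qquad D(a)=a+\kappa(a)=E(a-Z\mid Z<a),\qquad T_a(t)=\frac{\Phi(a-tD(a))}{\Phi(a)}.$$

On $t\ge0$, $T_a$ is the survival function of $a-Z$ given $Z<a$, rescaled to have mean one.

Let $f$ be a nonconstant limiting rule in $\mathcal N$. Write $yf(X)\sim N(1-a_y\tau_y,\tau_y^2)$ under $P_y$, where $\tau_y^2=\beta'\Sigma_y\beta$. Then (2) becomes

$$\alpha=\pi_y\Phi(a_y),\qquad z=\mu_y-y\,\kappa(a_y)\Sigma_y\beta/\tau_y.\tag{3}$$

The second identity shows that $z$ is at Mahalanobis distance $\kappa(a_y)$ from $\mu_y$. It also gives $yf(z)=1-\tau_yD(a_y)$. Put $t_y=1/\{\tau_yD(a_y)\}$ and sum over $y$ to obtain

$$1/t_++1/t_-=2.\tag{4}$$

Class $y$ contributes $\pi_y\Phi(a_y-1/\tau_y)$ to the error. Together with Lemma 2, this yields

$$R(f)=\alpha\{T_{a_+}(t_+)+T_{a_-}(t_-)\},\qquad R_{\mathcal F}\ge\alpha\min_yT_{a_y}(1).\tag{5}$$

The comparison now reduces to a scalar inequality, proved in the Appendix.

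**Lemma 3.** *For every real $a$, $T_a(1/2)\le2T_a(1)$. Moreover, if $t,t'>0$ and $1/t+1/t'=2$, then*

$$T_a(t)+T_a(t')\le2T_a(1).$$

**Theorem 1.** *For two equally likely normal classes, every limiting rule of the SVM satisfies $R(f)\le2R_{\mathcal F}$. The constant 2 cannot be reduced, even for $p=1$.*

*Proof.* If $f$ is nonconstant, (3) gives $a_+=a_-$. The bound follows from (4), (5) and Lemma 3.

If $f$ is constant, then $w=1$ on the misclassified class, so $\alpha=1/2$. Hence $w=1$ almost surely on both classes, and $\mu_+=\mu_-=z$. Now $R(f)=1/2$, and Lemma 2 gives $R_{\mathcal F}\ge1/4$.

For sharpness, fix $a$ and take $P_y=N(y(1-a\tau_y),\tau_y^2)$ with $\tau_++\tau_-=2/D(a)$. Then $f(x)=x$ satisfies (1). As $\tau_-\to0$, we have $R(f)\to\frac12\Phi\{(a-\kappa(a))/2\}$. The negative class concentrates at $-1$, so thresholds just above $-1$ have errors tending to $\frac12\Phi(-\kappa(a))$. The ratio of these limits tends to 2 as $a\to\infty$. ∎

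In the balanced case, the hyperplane through $z$ parallel to the SVM boundary has error $\Phi(-\kappa(a_+))$ in each class. By Lemma 2, it minimizes the larger of the two class errors. It is therefore the minimax rule of Anderson and Bahadur (1962), for which the factor 2 is immediate. Thus the SVM finds the direction of this model-based rule, and Lemma 3 says that its own intercept never gives a larger overall error.

### 3.2 LDA and Boosting

**Theorem 2.** *For two equally likely normal classes with $R_{\mathcal F}=\frac12\Phi(-x)$ and $x>0$, the limiting rules satisfy*

$$R(f_{LDA})\le\Phi(-x/2),\qquad R(f_{boost})\le\Phi(-3x/4).$$

*For $P_+=N(x,1)$ and $P_-=N(0,\eta^2)$, as $\eta\to0$,*

$$R_{\mathcal F}\to\tfrac12\Phi(-x),\qquad R(f_{LDA})\to\tfrac12\Phi(-x/2),\qquad R(f_{boost})\to\tfrac12\Phi(-3x/4).$$

*Hence the worst errors over distributions in $\mathcal B$ with $R_{\mathcal F}\le\varepsilon$ are $\varepsilon^{1/4+o(1)}$ for LDA and $\varepsilon^{9/16+o(1)}$ for boosting, as $\varepsilon\to0$.*

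*Proof.* Put $\delta=\mu_+-\mu_-$, $\beta=(\Sigma_++\Sigma_-)^{-1}\delta$, $\sigma_y^2=\beta'\Sigma_y\beta$ and $\sigma=\max_y\sigma_y$. The point $\mu_+-\Sigma_+\beta=\mu_-+\Sigma_-\beta$ is at Mahalanobis distance $\sigma_y$ from $\mu_y$. Lemma 2 gives $R_{\mathcal F}\ge\frac12\Phi(-\sigma)$, so $\sigma\ge x$.

LDA uses the direction $\beta$ and the midpoint of the means. Since $\beta'\delta=\sigma_+^2+\sigma_-^2$, its standardized mean margin in class $y$ is

$$(\sigma_+^2+\sigma_-^2)/(2\sigma_y)\ge\sigma/2.$$

For a slope $b$, the exponential risk minimized over the intercept is $\exp\{-b'\delta/2+b'(\Sigma_++\Sigma_-)b/4\}$. This is smallest at $b=\beta$. The optimal intercept equalizes the two class risks, which makes the standardized mean margin in class $y$ equal to

$$(3\sigma_y^2+\sigma_{-y}^2)/(4\sigma_y).$$

This is at least $3\sigma_y/4$ and at least $\sqrt3\,\sigma_{-y}/2$, hence at least $3\sigma/4$.

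In the example, $\sigma_+\to x$ and $\sigma_-\to0$. The displayed formulas give the limits for the two methods, and the threshold $\sqrt\eta$ attains the lower bound on $R_{\mathcal F}$ in the limit. The exponents follow from $\log\Phi(-x)\sim-x^2/2$. ∎

For $x=3$, the limiting ratios in this example are about 49 for LDA and 9 for boosting.

## 4 Comparisons under the Normal Setting

Both lower bounds in this section use two long, thin classes that cross each other. A boundary running alongside one class misclassifies only the tail of the other. A boundary through the crossing point misclassifies both tails.

### 4.1 Comparison with All Continuous Methods

**Theorem 3.** *Fix $p\ge2$, the proportions $\pi_\pm$, and $r_0>0$. Suppose a method assigns a function $f\in\mathcal F$ to every normal pair with $\mu_+\ne\mu_-$ and $R_{\mathcal F}<r_0$, with coefficients continuous in $(\mu_\pm,\Sigma_\pm)$. Then the supremum of $R(f)/R_{\mathcal F}$ over these pairs is at least 2.*

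*Proof.* Choose $\varepsilon>0$ with $4\varepsilon<\min(\pi_+,\pi_-,r_0)$. Let $(\varepsilon_+,\varepsilon_-)$ run along the segment from $(\varepsilon,2\varepsilon)$ to $(2\varepsilon,\varepsilon)$, and define $k_y>0$ by $\pi_y\Phi(-k_y)=\varepsilon_y$. Take

$$P_+=N\big((k_+,0)',\operatorname{diag}(1,\eta^2)\big),\qquad P_-=N\big((0,k_-)',\operatorname{diag}(\eta^2,1)\big),$$

adding independent standard normal coordinates if $p>2$. The rules $x_1-\sqrt\eta$ and $\sqrt\eta-x_2$ show that $R_{\mathcal F}\le\min_y\varepsilon_y+o(1)$ as $\eta\to0$, uniformly on the segment.

Suppose the supremum is below 2. Then, for a small fixed $\eta$, we have $R(f)<2\min_y\varepsilon_y$ along the entire segment. In particular, $f$ is nonconstant.

Apply Lemma 2 with $z=0$. At the first endpoint $R(f)<\varepsilon_-$, so $f(0)<0$. At the second, $R(f)<\varepsilon_+$, so $f(0)>0$. By continuity, $f(0)=0$ somewhere in between. There Lemma 2 gives $R(f)\ge\varepsilon_++\varepsilon_-$, a contradiction. ∎

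The theorem covers model-based methods as well. The best linear rule itself has ratio 1, so it cannot be selected continuously. The SVM in the balanced case is continuous on $\{\mu_+\ne\mu_-\}$, being the unique minimizer of a convex risk that varies continuously with the parameters. For $p\ge2$, it is therefore minimax among continuous methods.

### 4.2 Comparison with Other Convex Losses

**Theorem 4.** *Every loss satisfying C1 and C2 has $\Gamma(\rho,\mathcal B)\ge2$. Equality holds if and only if $\rho(s)=c_0+c_1(s_0-s)_+$ for some $c_0\ge0$ and $c_1,s_0>0$.*

For the proof, put $F(b,\tau,k)=E\rho(b+\tau(k+Z))$. By C2, this function is smooth for $\tau>0$.

**Lemma 4.** *Given $k_+$ and $k_-$, suppose that $(b,\tau_+,\tau_-)$, with $\tau_\pm>0$, is a stationary point of*

$$F(b,\tau_+,k_+)+F(-b,\tau_-,k_-).\tag{6}$$

*Then*

$$\Gamma(\rho,\mathcal B)\ge\frac{\Phi(-k_+-b/\tau_+)+\Phi(-k_-+b/\tau_-)}{\min_y\Phi(-k_y)}.\tag{7}$$

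*Proof.* Given $Y=y$, let $U=\tau_y(k_y+Z)$ and $X=(yU,\ U+\eta W)'$, where $W$ is an independent standard normal variable. For $\eta>0$ and equal proportions, this distribution belongs to $\mathcal B$.

Take $f(x)=b+x_1$, so that $Yf(X)=Yb+U$. Stationarity in $b$ gives $E[Yw]=0$, and stationarity in $\tau_y$ gives $E[wU\mid Y=y]=0$. Hence (1) holds, and $f$ is the unique limiting rule. Its error is half the numerator of (7).

As $\eta\to0$, the errors of $x_1+x_2-\sqrt\eta$ and $x_1-x_2+\sqrt\eta$ tend to $\frac12\Phi(-k_+)$ and $\frac12\Phi(-k_-)$, respectively. ∎

*Proof of Theorem 4.* Rescaling a loss or its argument, or adding a constant, leaves the classification rules unchanged. So the stated losses have ratio 2 by Theorem 1. For the others, regard $\rho''$ as a nonzero positive measure. There are two cases.

*Case 1: $\rho''$ is not a point mass.* The function $\tau\mapsto F(0,\tau,1)$ has right derivative $\rho'(0)<0$ at zero and tends to infinity. It therefore has a minimizer $\tau_0>0$. By symmetry, $(0,\tau_0,\tau_0)$ is stationary for (6) when $k_+=k_-=1$.

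The Hessian of $F$ in $(b,\tau)$ is

$$\int\begin{pmatrix}1&u\\u&u^2\end{pmatrix}\frac{\phi(u-k)}{\tau}\,\rho''(ds),\qquad u=\frac{s-b}{\tau}.$$

It is positive definite because $\rho''$ has at least two support points. The Hessian of (6) is then positive definite too.

For $k_\pm=1\pm\theta$ and small $|\theta|$, the implicit function theorem gives a locally unique smooth family of stationary points. By uniqueness, $b(-\theta)=-b(\theta)$ and $\tau_+(-\theta)=\tau_-(\theta)$. The numerator of (7) is thus a smooth even function of $\theta$, while the denominator is $\Phi(-1-|\theta|)$. For small $\theta\ne0$,

$$\Gamma(\rho,\mathcal B)\ge\frac{2\Phi(-1)+O(\theta^2)}{\Phi(-1)-\phi(1)|\theta|+O(\theta^2)}>2.$$

*Case 2: $\rho''$ is a point mass.* By C1 and nonnegativity, we may normalize the loss to $\rho(s)=(1-s)_++\gamma(s-1)_+$ with $\gamma\ge0$. It remains to treat $\gamma>0$.

Let $a_0=\Phi^{-1}(\gamma/(1+\gamma))$. For $a>a_0$, set

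$$k_+=k_-=k=\frac{(1+\gamma)\phi(a)}{(1+\gamma)\Phi(a)-\gamma},\qquad b=-\frac12,\qquad\tau_y=\frac{1-yb}{a+k}.$$

Here $a+k\ge D(a)>0$. In both classes the weight is $w=(1+\gamma)I(Z<a)-\gamma$, and $E[w(k+Z)]=0$. So this point is stationary, and (7) is at least $\Phi\{(a-2k)/3\}/\Phi(-k)$. As $a\downarrow a_0$, $k\to\infty$ and this quotient diverges. ∎

Table 1 summarizes the comparison. The lower bounds for the smooth SVM and logistic regression follow from Lemma 4, as shown in the Appendix. Their upper bounds come from Theorem 5.

Table 1: Worst-case ratios for two equally likely normal classes

| Method | Worst-case ratio |
|---|---|
| SVM | exactly 2 |
| Smooth SVM | between $e$ and $4e^2$ |
| Logistic regression | between 2.97 and $4e$ |
| Boosting | infinite (error exponent $9/16$) |
| LDA | infinite (error exponent $1/4$) |

## 5 Comparisons under Non-normality or Class Imbalance

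### 5.1 Log-concave Classes

Log-concavity of a density is preserved by linear projection, by restriction to a half-space, and by multiplication by a log-concave function. We also need the following form of Grünbaum's (1960) inequality (Lovász and Vempala 2007, Lemma 5.4). If a real variable $V$ has a log-concave density, then

$$1/e\le P(V<EV)\le1-1/e.\tag{8}$$

The next lemma replaces Lemma 2. Its proof follows that of Theorem 1.1 in Huang et al. (2019).

**Lemma 5.** *In the setting $\mathcal L$, if weights $0\le w\le1$ satisfy (1) with common mass $\alpha$, then $R_{\mathcal F}\ge\alpha/e$.*

*Proof.* Assume $\alpha>0$. A constant rule has error at least $\min_y\pi_y\ge\alpha$. For nonconstant $g$, choose $y$ with $yg(z)\le0$ and put $V=yg(X)$. Take $v\le\infty$ with $\pi_yP_y(V\le v)=\alpha$.

Among weights in $[0,1]$ with mass $\alpha$ on class $y$, the indicator of $\{V\le v\}$ gives $V$ the smallest weighted mean. Thus $E(V\mid V\le v,Y=y)\le yg(z)\le0$. Applying (8) to this conditional distribution gives $\pi_yP_y(V<0)\ge\alpha/e$. ∎

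**Theorem 5.** *For log-concave classes with arbitrary proportions, the following hold.*

*(a) The SVM has $\Gamma(\rho,\mathcal L)=2e-1$, and its risk satisfies $\inf_fL(f)\le2eR_{\mathcal F}$.*

*(b) A nonincreasing loss with Lipschitz constant $K$ has $\Gamma(\rho,\mathcal L)\le2eK/|\rho'(0)|$. For logistic regression this bound is $4e$.*

*(c) The smooth SVM has $\Gamma(\rho,\mathcal L)\le4e^2$.*

*Proof.* (a) For a limiting rule, (1) gives $L(f)=E[w(1-Yf)]=2\alpha$, and Lemma 5 gives $\alpha\le eR_{\mathcal F}$. Misclassified points have $w=1$, so each class contributes at most $\alpha$ to $R(f)$. If $f$ is constant or $\alpha=0$, then $R(f)=\alpha$.

Otherwise choose $y$ with $yf(z)\ge0$. Given $Y=y$ and $yf(X)<1$, the margin $yf(X)$ is log-concave with nonnegative mean. By (8), this class contributes at most $(1-1/e)\alpha$. Therefore

$$R(f)\le(2-1/e)\alpha\le(2e-1)R_{\mathcal F}.$$

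If there is no limiting rule, then $L$ is not coercive, so some $g$ has $Yg(X)>0$ almost surely. In that case $L(tg)\to0$ as $t\to\infty$, and the risk bound still holds. Sharpness is shown in the Appendix.

(b) Lemma 5 applied to $w/K$ gives $\alpha\le eKR_{\mathcal F}$. Misclassified points have $w\ge|\rho'(0)|$, so $R(f)\le2\alpha/|\rho'(0)|$.

(c) Normalize the weights to $w=(1-Yf)_+$. By (1), $R(f)\le Ew^2=Ew=2\alpha$. Assume $\alpha>0$. Both weighted classes are log-concave with centroid $z$. By (8), every $g\in\mathcal F$ misclassifies a set of weighted mass at least $\alpha/e$. The Cauchy–Schwarz inequality gives $(\alpha/e)^2\le2\alpha R(g)$, that is, $2\alpha\le4e^2R(g)$. ∎

Part (a) also yields a finite-sample bound that requires no condition on the covariances.

**Corollary.** *Let $\hat f$ minimize the unpenalized empirical hinge risk for $n$ independent observations from a distribution in $\mathcal L$. For a universal constant $C$,*

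$$E\,R(\hat f)\le2eR_{\mathcal F}+C\sqrt{(p+1)/n}.$$

*Proof.* The training error of $\hat f$ is at most the empirical hinge risk of any fixed $g\in\mathcal F$. Its expectation is therefore at most $\inf_gL(g)$. Half-spaces have VC dimension $p+1$, so the expected largest difference between training and true errors is at most $C\sqrt{(p+1)/n}$ (Devroye and Lugosi 2001, Chapters 3–4). ∎

### 5.2 Normal Classes with Unequal Proportions

**Theorem 6.** *The SVM has $\Gamma(\rho,\mathcal N)=1+e$. Moreover, its limiting rules satisfy $R(f)\le(2+o(1))R_{\mathcal F}$ uniformly over $\mathcal N$ as $R_{\mathcal F}/\min_y\pi_y\to0$.*

*Proof.* A constant limiting rule has $R(f)=\alpha\le eR_{\mathcal F}$. For a nonconstant one, (4) lets us label the classes so that $1/2<t_+\le1\le t_-$. Put $h_y=T_{a_y}(1)$, which lies in $[1/e,1-1/e]$ by (8). From (5) and Lemma 3,

$$\frac{R(f)}{R_{\mathcal F}}\le\frac{\min(1,2h_+)+h_-}{\min(h_+,h_-)}.$$

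If $h_-\le h_+$, this is at most $1/h_-+1\le e+1$. Otherwise it is at most $2+h_-/h_+\le e+1$. Sharpness is shown in the Appendix.

If $R_{\mathcal F}/\min_y\pi_y\to0$, then $\alpha/\pi_y\to0$ for both classes by Lemma 5. So $f$ is eventually nonconstant, and $a_\pm\to-\infty$ by (3). As $a\to-\infty$, Mills' ratio gives $D(a)\sim1/|a|$ and $T_a(t)\to e^{-t}$. The latter convergence is uniform on $t\ge0$ by monotonicity. We can therefore replace $T_{a_-}$ by $T_{a_+}$ in (5) with error $o(1)$, and Lemma 3 finishes the proof. ∎

With Theorem 3, this shows that for $p\ge2$ and any fixed proportions, the SVM is asymptotically minimax among continuous methods as the normal classes separate.

## 6 Conclusion

The robustness of the SVM seen in the example of Lee and Wang (2015) has an exact worst-case counterpart. For equally likely normal classes, its limiting error is within a factor 2 of the best linear error. No other loss satisfying C1 and C2 gives the same guarantee. This protection can be weighed against the efficiency that the SVM loses when the covariances are equal. It is a worst-case property and does not make the SVM best for each individual distribution.

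We have not determined the exact ratios of logistic regression and the smooth SVM. We also do not know whether the hinge loss remains optimal over the larger settings $\mathcal N$ and $\mathcal L$.

## Appendix

### Proof of Lemma 3

The function $\kappa$ is decreasing, since $\kappa'=-\kappa D$. The function $D$ is increasing, since $D'(a)=\operatorname{var}(Z\mid Z<a)$. Write $k=\kappa(a)$ and $d=D(a)$.

*Step 1: $T_a(1/2)\le2T_a(1)$.* Put $g_k(s)=e^{ks-s^2/2}=\phi(s-k)/\phi(k)$. The claim is that

$$\phi(k)\int_0^{d/2}g_k(s)\,ds\le\Phi(-k).$$

The identity $E[Z+k;Z<a]=0$ gives $\phi(k)\int_0^dsg_k(s)\,ds=\Phi(-k)D(-k)$. So the claim is equivalent to $Q(k)\ge D(-k)$, where, with $d$ held fixed,

$$Q(\lambda)=\int_0^dsg_\lambda(s)\,ds\Big/\int_0^{d/2}g_\lambda(s)\,ds.$$

The derivative of $\log Q$ is the mean of the density proportional to $sg_\lambda$ on $[0,d]$, minus the mean of the density proportional to $g_\lambda$ on $[0,d/2]$. The first density dominates the second in likelihood ratio, so $Q$ is increasing. Also $-k<\min(a,0)$, and hence

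$$D(-k)\le\min\{d,\sqrt{2/\pi}\}.$$

If $a\le k$, then $k\ge d/2$. The function $g_{d/2}$ is symmetric about $d/2$, so $Q(k)\ge Q(d/2)=d\ge D(-k)$.

If $a>k$, then $a>1/2$, because $\kappa(1/2)=0.509\ldots>1/2$. Thus $d>D(1/2)>1$. Now

$$Q(k)\ge Q(0)=\sqrt{\frac2\pi}\;\frac{1-e^{-d^2/2}}{1-2\Phi(-d/2)}.$$

It suffices to show that $2\Phi(-x/2)\ge e^{-x^2/2}$ for $x\ge1$. At $x=1$ the two sides are $0.617\ldots$ and $0.606\ldots$. The logarithm of their ratio has derivative $x-\kappa(-x/2)/2$. This is positive for $x\ge1$, since $\kappa(-x/2)=x/2+D(-x/2)<x/2+1$.

*Step 2: the general inequality.* We may write $t=(1+e^{-u})/2$ and $t'=(1+e^u)/2$ with $u\ge0$. Then $\Phi(a)\{T_a(t)+T_a(t')\}$ equals

$$G(u)=\Phi(-z_1)+\Phi(-z_2),\qquad z_1=k+\tfrac d2(e^{-u}-1),\quad z_2=k+\tfrac d2(e^u-1).$$

The derivative $G'(u)=\frac d2\{e^{-u}\phi(z_1)-e^u\phi(z_2)\}$ has the sign of $z_2^2-z_1^2-4u$. For $u>0$, this is the sign of

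$$d\,\frac{\sinh u}{u}\{2k+d(\cosh u-1)\}-4,$$

which increases with $u$. So $G'$ can change sign only from negative to positive, and $G(u)\le\max\{G(0),G(\infty)\}$. Step 1 says that $G(\infty)\le G(0)$. ∎

### Lower Bounds for Logistic Regression and the Smooth SVM

In (6), put $\tau_y=c_yk_y$ and let $k_\pm\to\infty$ with $\Phi(-k_-)/\Phi(-k_+)=r\ge1$ fixed. The variable $k(k+Z)$ has density $k^{-1}\phi(k)e^{x-x^2/(2k^2)}$. By Mills' ratio and monotone convergence, (6) divided by $\Phi(-k_+)$ tends to

$$F_\infty(b,c_+)+rF_\infty(-b,c_-),\qquad F_\infty(b,c)=\int\rho(b+cx)e^x\,dx.\tag{9}$$

For both losses, (9) is finite and strictly convex near the points given below. Pointwise convergence of convex functions is locally uniform. Each such stationary point of (9) is therefore a limit of rescaled stationary points of (6). Passing to the limit in (7) gives

$$\Gamma(\rho,\mathcal B)\ge e^{-b/c_+}+re^{b/c_-}.$$

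For logistic regression, $F_\infty(b,c)=\pi e^{-b/c}/\sin(\pi/c)$ when $c>1$. The point $b=-\pi\sqrt3$, $c_+=6$, $c_-=6/5$ is stationary for $r=e^{-b}/5$. It gives the bound $\frac65e^{\pi\sqrt3/6}>2.97$.

For the smooth SVM, $F_\infty(b,c)=2c^2e^{(1-b)/c}$ when $c>0$. For $-1<b<0$, the point with $c_y=(1-yb)/2$ is stationary for $r=(1-b)/(1+b)$. Letting $b\downarrow-1$ gives the bound $e$.

### Sharpness in Theorems 5(a) and 6

Take $p=1$, a log-concave distribution $P_-$, and a point $u$ in the interior of its support. Put $q=P_-(X>u)$ and $z=E(X\mid X>u,Y=-1)$. For $\delta>0$, let

$$v=2(z+\delta)-u,\qquad f(x)=\frac{x-z-\delta}{z+\delta-u},$$

so that $f(u)=-1$ and $f(v)=1$.

Let $P_+=N(m,\eta^2)$, with $m$ chosen so that $E(X\mid X<v,Y=1)=z$. This is possible because $v>z$, and $m\to z$ as $\eta\to0$. Choose the proportions so that $\pi_+P_+(X<v)=\pi_-q$, and call this common value $\alpha$. Then $f$ satisfies (1) for the hinge loss. It is the unique limiting rule by the proof of Lemma 1, which here needs only that $P_-$ has positive density near $u$ and $P_+$ near $v$.

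Let $\eta\to0$ and then $\delta\to0$. In the limit, $f$ misclassifies the entire positive class, while $g(x)=x-z+\delta$ and $-f$ classify it correctly. Thus

$$\frac{R(f)}\alpha\to1+\frac{P_-(X>z)}q,\qquad\frac{R(g)}\alpha\to\frac{P_-(X>z)}q,\qquad\frac{R(-f)}\alpha\to\frac{P_-(X<z)}q.$$

For Theorem 6, take $P_-=N(0,1)$ and let $u\to\infty$. Then $P_-(X>z)/q=T_{-u}(1)\to1/e$, so $R(f)/R(g)\to1+e$.

For Theorem 5(a), let $P_-$ have density $e^{x-1}$ on $(-\infty,1]$ and let $u\to-\infty$. Then $q\to1$, $z\to0$ and $P_-(X<z)\to1/e$, so $R(f)/R(-f)\to2e-1$. ∎
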